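\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Minimax Rate for Spectral Differential Networks\\Can Jump When the Dimension Passes the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral differential network is the difference between the inverse spectral densities of two multivariate time series. It can be estimated at a frequency where it is sparse, even if both networks are dense. We ask how accurately, for two independent Gaussian series of length $n$ and dimension $p=n^\mu$ with well-conditioned spectra. Let the spectra be $\alpha$-H\"older and the difference $\beta$-H\"older in operator norm, with $1<\alpha\le\beta$, and fix the sparsity $s\ge4$. For $\mu>1$, the minimax Frobenius error is of order $(\log p/n)^{\gamma/(2\gamma+1)}$ with $\gamma=\min(\beta,\alpha+1)$. For $0<\mu<1$ and $\beta\le(5\alpha+1)/3$, it has the same form with $\gamma=\beta$. It follows that the exponent of the rate is discontinuous at $\mu=1$ whenever $\beta>\alpha+1$. Our theorems also treat growing sparsity. Under geometrically decaying dependence and for $\mu>1$, they replace the known bound $sn^{-1/3}$ by the sharp Gaussian rate $\sqrt{s\log p\log n/n}$.
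\end{abstract}

\section{INTRODUCTION}

Electrode arrays and seismic stations record many time series at once, and a common aim is to learn how the dependence among the series changes between two conditions. At a given frequency, direct dependence is encoded by the inverse of the spectral density matrix \citep{dahlhaus}. The change is therefore described by $\Delta(\lambda)=f_1(\lambda)^{-1}-f_2(\lambda)^{-1}$.

For independent observations, a sparse difference of dense precision matrices can be estimated directly \citep{zhao14,yuan}, and minimax bounds are available \citep{zhao24}. \citet{sdd} brought this idea to the spectral domain. Their Spectral D-trace Difference (SDD) estimator has Frobenius error $O(sn^{-1/3})$ when $\Delta$ has $s$ nonzero entries at the target frequency and the dependence decays geometrically. They suggest that no better rate should be expected in that framework. Since then, \citet{tugnait} has proved consistency of group-penalized estimators that pool frequencies, and \citet{sdd2} have developed de-biased inference for single entries.

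One feature of the SDD model has no counterpart for independent data. Sparsity is assumed at a single frequency, but an estimator has to borrow information from nearby frequencies, where $\Delta$ may be dense. At the same time, $\Delta$ may be much smoother than either spectrum, because features shared by the two networks cancel. The question is how much of this smoothness can be used.

In this paper, we show that the answer depends on whether $p$ exceeds $n$. Consider independent Gaussian series with well-conditioned spectra that have $\alpha>1$ derivatives, a difference that has $\beta\ge\alpha$ derivatives, and fixed sparsity. If $p\ge n^{1+\delta}$, exactly $\min(\beta,\alpha+1)$ derivatives can be used. The ceiling $\alpha+1$ persists even when $\Delta$ is a trigonometric polynomial of degree two. If $p\le n^{1-\delta}$, all $\beta$ derivatives can be used, at least for $\beta\le(5\alpha+1)/3$. Both statements hold for every $\delta>0$. In sparse estimation the dimension usually enters only through $\log p$, and the same is true here on either side of the threshold. Across the threshold, however, the power of $n$ changes. We also find the sharp Gaussian rate under geometric dependence when $p\ge(sn)^{1+\delta}$.

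\paragraph{Notation.} The operator norm is $\|A\|$, while $\|A\|_F$, $\|A\|_1$, $\|A\|_\infty$ and $\|A\|_0$ are entrywise. We write $\|A\|_{[s]}$ for the largest operator norm of a submatrix with at most $s$ rows and $s$ columns, and $\langle A,A'\rangle=\mathrm{Tr}(A^HA')$. For a $2\pi$-periodic matrix function $g$ and $k=\lceil\gamma\rceil-1$, the norm $\|g\|_{C^\gamma}$ is the largest of $\sup\|g^{(j)}\|$, $0\le j\le k$, and $\sup\|g^{(k)}(\lambda)-g^{(k)}(\lambda')\|/|\lambda-\lambda'|^{\gamma-k}$. We put $\nu=n/\log p$. Constants, including those in $O(\cdot)$ and $\asymp$, may depend on the fixed quantities $\alpha,\beta,\rho,M,\lambda_0,\delta$ and on the lag window, but not on $n,p,s$.

\section{METHOD}

Our upper bounds use the estimating equation of SDD with a different window and an optional bias correction.

\paragraph{(A) Inputs.} In condition $l\in\{1,2\}$ we observe $\mathbf x_{l,1},\dots,\mathbf x_{l,n}\in\R^p$. Dropping the usual factor $1/2\pi$, let
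\[
\Gamma_l(h)=\E\,\mathbf x_{l,t+h}\mathbf x_{l,t}^T,\qquad f_l(\lambda)=\sum_h\Gamma_l(h)e^{-ih\lambda}.
\]
The target is $\Delta_0=\Delta(\lambda_0)$ for a fixed $\lambda_0\in(0,\pi)$.

\paragraph{(B) Computing the Spectral Densities.} Fix a smooth even function $\varphi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. This is a flat-top window \citep{politis}. With $\mathcal I=\{t:n/3<t\le2n/3\}$ and $1\le L\le n/8$, set
\[
\hat f_{l,L}(\lambda)=\sum_h\varphi(h/L)e^{-ih\lambda}\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\mathbf x_{l,t+h}\mathbf x_{l,t}^T .
\]
Its mean is $V_Lf_l$, where $V_L$ multiplies the $h$th Fourier coefficient by $\varphi(h/L)$. Write $F_l=\hat f_{l,L}(\lambda_0)$ and $\bar F_l=V_Lf_l(\lambda_0)$.

\paragraph{(C) Estimating the Bias.} The identity $f_1\Delta f_2=f_2-f_1$ holds at every frequency. After smoothing it fails by
\[
B=\bar F_1\Delta_0\bar F_2-\bar F_2+\bar F_1 .
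\]
We take either $\hat B=0$ or, when $p\le n^{1-\delta}$, the estimate $\hat B$ defined in Appendix~\ref{app:bias}.

\paragraph{(D) Direct Estimation of the Difference.} Since $F_l$ need not be positive semidefinite, we use the constrained formulation of \citet{zhao14}:
\begin{equation}\label{eq:est}
\hat\Delta\in\argmin_{\Theta\in\mathbb C^{p\times p}}\big\{\|\Theta\|_1:\ \|F_1\Theta F_2-F_2+F_1-\hat B\|_\infty\le\tau\big\}.
\end{equation}

\paragraph{(E) Output.} We report any solution of this convex program, or zero if it is infeasible.

\section{THEORY}

All results are stated under the following assumption, with $M>1$ fixed.

\begin{assumption}\label{as}
The two series are independent, centered, stationary and Gaussian. Moreover, $M^{-1}I\preceq f_l(\lambda)\preceq MI$ for all $l$ and $\lambda$, and $\|\Delta_0\|_0\le s$.
\end{assumption}

Let $\mathcal H(\alpha,\beta,s)$ be the class of such pairs with $\|f_l\|_{C^\alpha}\le M$ and $\|\Delta\|_{C^\beta}\le M$. For $0<\rho<1$, let $\mathcal G(\rho,s)$ be the class of such pairs with $\|\Gamma_l(h)\|_\infty\le M\rho^{|h|}$. The minimax error of a class $\mathcal F$ is
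\[
\mathcal R(\mathcal F)=\inf\Big\{r:\ \inf_{\tilde\Delta}\sup_{\mathcal F}\Pp\big(\|\tilde\Delta-\Delta_0\|_F>r\big)\le\tfrac14\Big\},
\]
where $\tilde\Delta$ ranges over all estimators. Define
\[
r_\gamma=\sqrt s\,\Big(\frac{\log p}{n}\Big)^{\gamma/(2\gamma+1)} .
\]
Throughout, $\delta\in(0,1)$ is fixed and $s\ge4$. The constant $c_0$ is sufficiently small and $C_0$ is sufficiently large.

\begin{theorem}\label{th:high}
Let $1\le\alpha\le\beta$ and $\gamma=\min(\beta,\alpha+1)$. If $p\ge(sn)^{1+\delta}$ and $r_\gamma\le c_0$, then
\[
\mathcal R(\mathcal H(\alpha,\beta,s))\asymp r_\gamma .
\]
The upper bound holds for every $p\ge2$ and is attained by \eqref{eq:est} with $\hat B=0$. If $\beta\ge\alpha+1$, the lower bound holds on the subclass where $\Delta$ is a trigonometric polynomial of degree two.
\end{theorem}

\begin{theorem}\label{th:low}
Let $1<\alpha\le\beta\le(5\alpha+1)/3$. If $\max(C_0,s^{1+\delta})\le p\le n^{1-\delta}$ and $r_\beta\le c_0$, then
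\[
\mathcal R(\mathcal H(\alpha,\beta,s))\asymp r_\beta .
\]
The upper bound is attained by \eqref{eq:est} with the bias correction.
\end{theorem}

The classes decrease in $\beta$, up to a change of $M$, and $(5\alpha+1)/3>\alpha+1$ when $\alpha>1$. The two theorems therefore give the following.

\begin{corollary}\label{cor}
Fix $s\ge4$, $\alpha>1$ and $\beta>\alpha+1$, and let $p=\lfloor n^\mu\rfloor$ with $n\to\infty$. Put $\beta'=\min\{\beta,(5\alpha+1)/3\}$, which exceeds $\alpha+1$. Then
\[
\mathcal R(\mathcal H(\alpha,\beta,s))=O(r_{\beta'})\ \text{ for every }\mu\in(0,1),\qquad
\mathcal R(\mathcal H(\alpha,\beta,s))\asymp r_{\alpha+1}\ \text{ for every }\mu>1 .
\]
The first bound is sharp when $\beta'=\beta$.
\end{corollary}

For example, if $\alpha=4$ and $\beta=7$, the rate is $(\log n/n)^{7/15}$ for all $\mu<1$ and $(\log n/n)^{5/11}$ for all $\mu>1$.

\begin{theorem}\label{th:geo}
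Let $r_*=\sqrt{s\log\nu/\nu}$. If $p\ge(sn)^{1+\delta}$, $\nu\ge C_0$ and $r_*\le c_0$, then
\[
\mathcal R(\mathcal G(\rho,s))\asymp r_*=\sqrt{\frac{s\log p\,\log(n/\log p)}{n}} .
\]
The upper bound holds for every $p\ge2$ and is attained with $\hat B=0$. The lower bound holds on the subclass of pairs that satisfy Assumption~1 of \citet{sdd} and for which $\Delta$ is a trigonometric polynomial of degree two.
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. The dependence condition of \citet{sdd} implies the covariance decay that defines $\mathcal G$ (Appendix~\ref{app:dep}). Hence their rate improves to $r_*$ under Assumption~\ref{as}, and no further when $p\ge(sn)^{1+\delta}$. They do not assume Gaussianity, independence of the two series, or an upper bound on the eigenvalues. Our lower bound applies to their larger model, but our upper bound does not. A factor $\log n$ is familiar from scalar analytic spectra \citep{efromovich}. Here it survives even when $\Delta$ has only five Fourier coefficients.

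The intermediate results explain the jump. Lemma~\ref{lem:bias} shows that the leading biases of the two spectral estimates cancel in $B$. What remains is $O(L^{-\beta}+L^{-2\alpha})$, plus a term of size $L^{-\alpha-1}$ that involves the dense matrices $f_1^{-1}f_2$ and $f_2^{-1}f_1$. Lemma~\ref{lem:corr} estimates this term when $p\le n^{1-\delta}$. This is possible even if $p$ far exceeds $n/L$, the effective sample size at one frequency. When $p\ge(sn)^{1+\delta}$, the example of Section~\ref{sec:ex} shows that no estimator can remove it.

The closest precedent for our lower bound is \citet{vg}. They show by moment matching that explained variance in regression cannot be estimated consistently when the design covariance is unknown and $p\gg n^{1+\delta}$; see also \citet{kv}. We use the same obstruction, in two different ways. First, our target is sparse and can be estimated consistently, and the obstruction enters through a filter that vanishes at $\lambda_0$. Second, we prove indistinguishability by repeated Gaussian conditioning along a path, in the spirit of \citet{bolthausen}. The bias correction adapts the sample-split expansions of \citet{kl}, with a truncation across resolutions like that of \citet{robins}. We are not aware of an earlier differential network result that shows the discontinuity in Corollary~\ref{cor}.

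\section{A LEAST FAVORABLE EXAMPLE}\label{sec:ex}

We construct a block of channels in which a changed edge is masked by a rough signal shared by both conditions. Its parameters are integers $L,d\ge1$ and $m>d$, numbers $a\in(0,1/2]$ and $\epsilon\in(0,1/20]$, a sign $\sigma$, and a matrix $U=(u_0,\dots,u_d)\in\R^{m\times(d+1)}$ with orthonormal columns.

Let $\mathbf e_0,\dots,\mathbf e_d$ be the standard basis of $\R^{d+1}$. Let $\Pi$ be the matrix with rows $a(\mathbf e_{j-1}-\mathbf e_j)^T$, $1\le j\le d$, so that $\|\Pi\|\le2a\le1$. Put $\Sigma=I_m+U\Pi^T\Pi U^T$. Then $U^T\Sigma^{-1}U$ is the inverse of the tridiagonal matrix $I+\Pi^T\Pi$, and Cramer's rule gives
\[
\kappa:=u_0^T\Sigma^{-1}u_d=a^{2d}/\det(I+\Pi^T\Pi)>0 .
\]
With $z=e^{-i\lambda}$ and $S(x)=L^{-1}\sum_{j=1}^Lx^j$, define
\[
\psi(z)=a\prod_\pm(1-ze^{\pm i\lambda_0}),\qquad
\chi(z)=1-\prod_\pm\big(1-S(ze^{\pm i\lambda_0})\big),\qquad
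\zeta(z)=\frac{\epsilon z^2}{4\kappa}\,\frac{1-\chi(z)}{\psi(z)} .
\]
Since $S(1)=1$, all three are polynomials. They have real coefficients and degree at most $2L$. At $\lambda_0$ we have $\psi=0$ and $\chi=1$. On the unit circle $\bar\psi=z^{-2}\psi$, so
\begin{equation}\label{eq:mask}
4\kappa\,\zeta\bar\psi=\epsilon(1-\chi).
\end{equation}

In condition $l$, let $y_l$ be a scalar Gaussian series with spectral density $1/\omega_l$, where
\[
\omega_1=1+\epsilon+\sigma\epsilon\re\chi,\qquad\omega_2=1 .
\]
Form $m$ further channels by passing $y_l$ through the causal filter
\[
b_1=\sigma\zeta u_0+\psi u_d\quad\text{or}\quad b_2=\sigma\zeta u_0-\psi u_d
\]
and adding independent $N(0,\Sigma)$ white noise. Then
\begin{equation}\label{eq:block}
f_l=\frac1{\omega_l}\begin{bmatrix}1&b_l^H\\ b_l&b_lb_l^H\end{bmatrix}+\begin{bmatrix}0&0\\0&\Sigma\end{bmatrix},\qquad
f_l^{-1}=\begin{bmatrix}\omega_l+b_l^H\Sigma^{-1}b_l&-b_l^H\Sigma^{-1}\\-\Sigma^{-1}b_l&\Sigma^{-1}\end{bmatrix}.
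\end{equation}
By \eqref{eq:mask}, $b_1^H\Sigma^{-1}b_1-b_2^H\Sigma^{-1}b_2=\sigma\epsilon(1-\re\chi)$. The terms in $\chi$ therefore cancel in the difference:
\begin{equation}\label{eq:diff}
\Delta=\begin{bmatrix}\epsilon(1+\sigma)&-2\bar\psi\,u_d^T\Sigma^{-1}\\-2\psi\,\Sigma^{-1}u_d&0\end{bmatrix}.
\end{equation}
This is a trigonometric polynomial of degree two whose dense part vanishes at $\lambda_0$.

Finally, append an independent standard white noise $y_l'$ and replace $(y_l,y_l')$ by $(y_l\pm y_l')/\sqrt2$. We call the resulting $m+2$ channels a \emph{masked block}. If $\sigma=-1$, then $\Delta_0=0$. If $\sigma=+1$, then $\Delta_0$ has four nonzero entries, all equal to $\epsilon$, and the edge between the two rotated channels has changed.

The two laws of $y_1$ differ appreciably only in frequency bands of width about $1/L$. The other channels reveal $\sigma$ only through the relative orientation of $u_0$ and $u_d$. Lemma~\ref{lem:sign} shows that each link of the path between them shrinks this information by a factor of order $n/m$.

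We also use a \emph{plain block}. It consists of the two rotated channels alone, with $\omega_1=1+\epsilon(1+\sigma)\re\chi$ and $\omega_2=1$. Its $\Delta_0$ is again zero or has four entries equal to $\epsilon$.

\section{DISCUSSION}

Several cases remain open. We have not determined the rate for $n^{1-\delta}<p<(sn)^{1+\delta}$, and our constants deteriorate as $\delta\to0$. For $p\le n^{1-\delta}$ and $\beta>(5\alpha+1)/3$, we prove that the exponent jumps but do not identify its value. The tuning parameters depend on the class, and the bias correction is a theoretical device that we have not tested numerically.

\section{CONCLUSION}

For well-conditioned Gaussian series with $\alpha>1$ and fixed sparsity at one frequency, direct estimation gains at most one derivative over the spectra once $p\ge n^{1+\delta}$. The SDD equation with a flat-top window attains this limit. If the difference is smoother still, then for $p\le n^{1-\delta}$ the limit can be beaten by a power of $n$ that does not depend on $\delta$.

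\appendix
\section*{Appendix}

\section{ADDITIONAL DETAILS FOR METHODS}

\subsection{The Lag Window}

The operator $V_L$ is convolution with the real kernel $K_L(u)=(2\pi)^{-1}\sum_h\varphi(h/L)e^{-ihu}$. Poisson summation gives $|K_L(u)|+L^{-1}|K_L'(u)|\le CL(1+L|u|)^{-3}$ on $[-\pi,\pi]$. Hence
\begin{equation}\label{eq:kernel}
\int|K_L|\le C,\qquad\int|u|\,|K_L(u)|\,du\le C/L,\qquad\int|K_L'|\le CL .
\end{equation}
The function $V_Lg$ has degree less than $2L$, and $V_L$ fixes trigonometric polynomials of degree at most $L$. Jackson's and Bernstein's inequalities \citep{dl}, applied to $v^Hgv'$ for unit vectors $v,v'$, therefore give
\begin{equation}\label{eq:jack}
\sup\|g-V_Lg\|\le CL^{-\gamma}\|g\|_{C^\gamma},\qquad\text{and}\qquad
\|g\|_{C^\gamma}\le CL^\gamma\sup\|g\|\ \text{ if }\deg g\le2L .
\end{equation}
The H\"older norm is submultiplicative up to a constant, and $\|g^{-1}\|_{C^\gamma}$ is bounded in terms of $\|g\|_{C^\gamma}$ and $\sup\|g^{-1}\|$. We abbreviate
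\[
\ell(g)=V_Lg(\lambda_0),\qquad g^\circ=g-g(\lambda_0).
\]

\subsection{The Bias Correction}\label{app:bias}

Define
\[
R_1=f_1^{-1}f_2,\qquad R_2=f_2^{-1}f_1,\qquad\tilde g_l=(V_{8L}-V_{L/8})f_l,\qquad B_l=\ell(\tilde g_lR_l^\circ).
\]
Lemma~\ref{lem:bias} shows that $B$ is close to $B_2^H-B_1$. We describe $\hat B_1$. Exchanging the two conditions gives $\hat B_2$, and we set $\hat B=\hat B_2^H-\hat B_1$.

Let $J=\lceil(4\alpha+2)/\delta\rceil$, $\Lambda=L^{2/3}$ and $T=\Lambda^{1/J}$. Choose time intervals numbered $0,\dots,J+1$, each of length $n'=\lfloor n/(2J+4)\rfloor$ and separated by gaps of length $n'$. A superscript $(k)$ indicates an estimate computed from interval $k$. Put $A(\lambda)=\hat f_{1,T}^{(0)}(\lambda)^{-1}$, and set $\hat B=0$ if this inverse fails to exist at some frequency. Define
\begin{align*}
H_0&=A\,V_Tf_2,&H_j&=A\,(V_{T^{j+1}}-V_{T^j})f_2\quad(j\ge1),\\
D_1&=I-A\,V_{T^2}f_1,&D_j&=-A\,(V_{T^{j+1}}-V_{T^j})f_1\quad(j\ge2).
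\end{align*}
Replacing each $V_Nf_l$ by $\hat f_{l,N}^{(k)}$ gives $\hat H_j^{(k)}$ and $\hat D_j^{(k)}$. We solve $f_1R_1=f_2$ approximately by the recursion
\begin{equation}\label{eq:rec}
\hat Z_k=\hat H_k^{(k+1)}+\sum_{j=1}^k\hat D_j^{(k+1)}\hat Z_{k-j},\qquad0\le k<J,
\end{equation}
and put
\[
\hat R_1=V_\Lambda\sum_{k<J}\hat Z_k,\qquad
\hat g_1=\hat f_{1,8L}^{(J+1)}-\hat f_{1,L/8}^{(J+1)},\qquad
\hat B_1=\ell(\hat g_1\hat R_1^\circ).
\]

\section{FUNCTIONAL DEPENDENCE FRAMEWORK}\label{app:dep}

Assumption~1 of \citet{sdd} concerns causal functions of i.i.d.\ innovations. It requires a bounded exponential moment for each coordinate. It also requires $\theta_t=O(\rho^t)$, where $\theta_t$ is the largest $L^2$ change in a coordinate at time $t$ caused by resampling the innovation at time $0$.

We use two facts about it. First, the martingale decomposition of \citet{wu} gives $\|\Gamma_l(h)\|_\infty\le\sum_{t\ge0}\theta_t\theta_{t+|h|}=O(\rho^{|h|})$. Second, the assumption holds for a causal linear filter of standard Gaussian innovations whose $t$th coefficient has operator norm $O(\rho^t)$. Indeed, $\theta_t$ is at most $\sqrt2$ times that norm, and the coordinates are Gaussian with bounded variance.

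\section{THEORETICAL RESULTS}\label{app:proofs}

Lemmas~\ref{lem:conc}--\ref{lem:corr} give the upper bounds, and Lemmas~\ref{lem:member}--\ref{lem:test} give the lower bounds. We use two standard facts about Gaussian laws. The covariance matrix of a stationary series at finitely many times obeys the same eigenvalue bounds as its spectral density. Also, for covariance matrices with eigenvalues in a fixed compact subset of $(0,\infty)$,
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(N(0,\Omega)\,\|\,N(0,\Omega')\big)\le C\|\Omega-\Omega'\|_F^2 .
\end{equation}

\begin{lemma}[Concentration of $\hat f_{l,L}$]\label{lem:conc}
Under Assumption~\ref{as}, for all unit vectors $v,v'\in\mathbb C^p$, all $\lambda$ and all $x>0$,
\[
\Pp\Big(|v^H(\hat f_{l,L}-V_Lf_l)(\lambda)v'|>C\big(\sqrt{Lx/n}+Lx/n\big)\Big)\le4e^{-x}.
\]
\end{lemma}

\begin{proof}
The variable $v^H\hat f_{l,L}(\lambda)v'$ is a quadratic form in the stacked sample, whose covariance is at most $MI$. The matrix of the form is the Kronecker product of an $n\times n$ matrix with $\bar vv'^T$. The $n\times n$ factor has entries $O(1/n)$, with $O(L)$ nonzero entries in each row and column. Its operator norm and its squared Frobenius norm are thus both $O(L/n)$. Apply the Hanson--Wright inequality \citep{rv} to the real and imaginary parts.
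\end{proof}

\begin{lemma}[Error of the direct estimator]\label{lem:prog}
There are constants $c_1,C_1>0$ with the following property. Suppose that Assumption~\ref{as} holds, $sL\le c_1\nu$, and $\|\bar F_l-f_l(\lambda_0)\|_{[s]}\le c_1$ for $l=1,2$. Then, with probability at least $1-p^{-3}$, simultaneously for all $\hat B$ and all $\tau\ge\|\hat B-B\|_\infty+C_1\sqrt{L/\nu}$,
\[
\|\hat\Delta-\Delta_0\|_F\le8M^2\sqrt s\,\tau .
\]
\end{lemma}

\begin{proof}
Let $N_l=F_l-\bar F_l$. Apply Lemma~\ref{lem:conc} with $x=Cs\log p$, and take a union bound over pairs of supports and $1/4$-nets of their unit spheres. With probability at least $1-p^{-3}/2$, this gives $\|N_l\|_{[s]}\le C\sqrt{sL/\nu}$ for both $l$. Hence $e:=\max_l\|F_l-f_l(\lambda_0)\|_{[s]}\le C\sqrt{c_1}$.

We next check that $\Delta_0$ is feasible. We have
\[
F_1\Delta_0F_2-F_2+F_1-B=N_1(\Delta_0F_2+I)+(\bar F_1\Delta_0-I)N_2 .
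\]
The matrix $\Delta_0$ has norm at most $M$ and at most $s$ nonzero columns. Each column of $\Delta_0F_2+I$ thus has length at most $M\|F_2\|_{[s]}+1\le C$, and it is independent of $N_1$. The rows of $\bar F_1\Delta_0-I$ are deterministic and have bounded length. By Lemma~\ref{lem:conc} with $x=C\log p$, every entry of the display is at most $C_1\sqrt{L/\nu}$ in modulus, outside a further event of probability $p^{-3}/2$.

Put $D=\hat\Delta-\Delta_0$. Feasibility of $\Delta_0$ gives $\|F_1DF_2\|_\infty\le2\tau$ and $\|\hat\Delta\|_1\le\|\Delta_0\|_1$. The latter implies $\|D\|_1\le2\sqrt s\|D\|_F$. Sort the entries of $D$ by modulus and split them into consecutive groups of $s$. This writes $D=\sum_jD^j$ with
\[
\sum_j\|D^j\|_F\le\|D\|_F+\|D\|_1/\sqrt s\le3\|D\|_F .
\]
Each $\langle D^j,F_1D^kF_2\rangle$ involves only submatrices of $F_1$ and $F_2$ with at most $s$ rows and columns. Consequently, for small $c_1$,
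\[
|\langle D,F_1DF_2\rangle|\ge\langle D,f_1(\lambda_0)Df_2(\lambda_0)\rangle-9e(2M+e)\|D\|_F^2\ge\frac{\|D\|_F^2}{2M^2}.
\]
The left side is at most $2\tau\|D\|_1\le4\tau\sqrt s\|D\|_F$.
\end{proof}

The next lemma is the source of the extra derivative.

\begin{lemma}[Expansion of the bias]\label{lem:bias}
On $\mathcal H(\alpha,\beta,s)$ with $\alpha\ge1$, for $L\ge8$,
\[
\|B-(B_2^H-B_1)\|\le C(L^{-\beta}+L^{-2\alpha}),\qquad\|B_l\|\le CL^{-\alpha-1}.
\]
\end{lemma}

\begin{proof}
All remainders are in operator norm. Write $f_l=\bar f_l+g_l$ with $\bar f_l=V_{L/8}f_l$, so that $g_l=O(L^{-\alpha})$. Then
\[
f_2-f_1=f_1\Delta f_2=\bar f_1\Delta\bar f_2+g_1\Delta f_2+f_1\Delta g_2-g_1\Delta g_2 .
\]
The product $\bar f_1(V_{L/8}\Delta)\bar f_2$ has degree less than $L$, so $\ell$ evaluates it exactly at $\lambda_0$. By \eqref{eq:jack},
\[
\bar F_2-\bar F_1=\bar f_1(\lambda_0)\Delta_0\bar f_2(\lambda_0)+\ell(g_1\Delta f_2)+\ell(f_1\Delta g_2)+O(L^{-\beta}+L^{-2\alpha}).
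\]
On the other hand, $\bar F_l=\bar f_l(\lambda_0)+\ell(g_l)$, so
\[
\bar F_1\Delta_0\bar F_2=\bar f_1(\lambda_0)\Delta_0\bar f_2(\lambda_0)+\ell(g_1)\Delta_0f_2(\lambda_0)+f_1(\lambda_0)\Delta_0\ell(g_2)+O(L^{-2\alpha}).
\]
Subtract, and use $\Delta f_2=R_1-I$, $f_1\Delta=I-R_2^H$ and $g_2=g_2^H$. This gives
\[
B=\ell(g_2R_2^\circ)^H-\ell(g_1R_1^\circ)+O(L^{-\beta}+L^{-2\alpha}).
\]
The function $g_l-\tilde g_l=f_l-V_{8L}f_l$ has no Fourier coefficients of order at most $8L$. Its product with $V_LR_l^\circ$ is therefore annihilated by $\ell$. Since $\|R_l\|_{C^\alpha}\le C$, its product with $R_l^\circ-V_LR_l^\circ$ is $O(L^{-2\alpha})$. So $g_l$ can be replaced by $\tilde g_l$, which proves the first claim. The second follows from $\tilde g_l=O(L^{-\alpha})$, $\|R_l^\circ(\lambda_0+u)\|\le C|u|$ and \eqref{eq:kernel}.
\end{proof}

\begin{lemma}[Accuracy of the correction]\label{lem:corr}
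Let $1<\alpha\le\beta$, $C_0\le p\le n^{1-\delta}$ and $L=\nu^{1/(2\beta+1)}$. On $\mathcal H(\alpha,\beta,s)$, with probability at least $1-Cn^{-\delta/2}$,
\[
\|\hat B_l-B_l\|_\infty\le CL^{-(5\alpha+1)/3}+\sqrt{L/n},\qquad l=1,2 .
\]
\end{lemma}

\begin{proof}
It suffices to treat $l=1$. Both $L$ and $T$ exceed a fixed positive power of $n$. Also $L\le n^{1/3}$ and $T^{2\alpha+1}\le n^{\delta/2}$, so $pT\le n$.

\emph{Decoupling.} For each series, compare the covariance matrix of the $J+2$ intervals with its block-diagonal part. By Parseval's identity and \eqref{eq:jack}, their squared Frobenius distance is at most
\[
n\sum_{|h|\ge n'}\|\Gamma_l(h)\|_F^2\le Cpn^{1-2\alpha}\le Cn^{-\delta}.
\]
By \eqref{eq:kl} and Pinsker's inequality, we may treat the intervals as independent at a cost of $Cn^{-\delta/2}$ in probability.

\emph{The initial inverse.} By Bernstein's inequality, the supremum of a trigonometric polynomial of degree less than $2T$ is at most twice its maximum over a grid of $CT$ points. Lemma~\ref{lem:conc} and a net argument then give, with probability at least $1-1/n$,
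\[
\sup\|\hat f_{1,T}^{(0)}-f_1\|\le CT^{-\alpha}+C\sqrt{T(p+\log n)/n}\le CT^{-\alpha}.
\]
From now on, condition on interval $0$ and assume this bound. Uniformly in frequency, $A$ and $A^{-1}$ are bounded and $I-Af_1=O(T^{-\alpha})$. Hence $D_j$ and $H_j$ are $O(T^{-\alpha j})$.

\emph{The mean.} The two factors of each product in \eqref{eq:rec} are independent. So $Z_k=\E\hat Z_k$ satisfies $Z_k=H_k+\sum_{j=1}^kD_jZ_{k-j}$, and by induction $Z_k=O(T^{-\alpha k})$. Let $Z=\sum_{k<J}Z_k$. Sum the recursion over $k<J$ and insert the products $D_jZ_k$ with $j,k<J$ and $j+k\ge J$, each of which is $O(\Lambda^{-\alpha})$. The sums of the $H_j$ and of the $D_j$ telescope, giving
\[
Z=A\,V_\Lambda f_2+(I-A\,V_\Lambda f_1)Z+O(\Lambda^{-\alpha}).
\]
Thus $f_1Z=f_2+O(\Lambda^{-\alpha})$, that is, $Z=R_1+O(\Lambda^{-\alpha})$. By \eqref{eq:kernel} and \eqref{eq:jack},
\[
(V_\Lambda Z-R_1)'=(V_\Lambda(Z-R_1))'+(V_\Lambda R_1'-R_1')=O(\Lambda^{1-\alpha}).
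\]
At $\lambda_0+u$ we therefore have $\|\E\hat R_1^\circ-R_1^\circ\|\le C|u|\Lambda^{1-\alpha}$ and $\|\E\hat R_1^\circ\|\le C|u|$. Since $\hat g_1$ is independent of $\hat R_1$ and has mean $\tilde g_1$,
\[
\|\E\hat B_1-B_1\|\le CL^{-\alpha-1}\Lambda^{1-\alpha}=CL^{-(5\alpha+1)/3}.
\]

\emph{The fluctuations.} Fix $q\ge2$, and allow $C$ to depend on it. For a random $p\times p$ matrix $X$, define the seminorm
\[
\varsigma(X)=\sqrt n\sup_{\|v\|=\|v'\|=1}\|v^H(X-\E X)v'\|_{L^q}.
\]
Minkowski's inequality bounds the $L^q$ norm of the length of $(X-\E X)v'$ by $\sqrt{p/n}\,\varsigma(X)$. For independent $X$ and $Y$, expanding around the means and conditioning on $Y$ gives
\begin{equation}\label{eq:prod}
\varsigma(XY)\le\varsigma(X)\|\E Y\|+\|\E X\|\varsigma(Y)+\sqrt{p/n}\,\varsigma(X)\varsigma(Y).
\end{equation}
By Lemma~\ref{lem:conc}, $\varsigma(\hat f_{l,N}^{(k)}(\lambda))\le C\sqrt N$. So $\hat D_j^{(k)}$ and $\hat H_j^{(k)}$ have seminorm $O(T^{(j+1)/2})$. Since $\sqrt{p/n}\le T^{-1/2}$, induction using \eqref{eq:prod} gives $\varsigma(\hat Z_k(\lambda))\le CT^{(k+1)/2}\le C\sqrt\Lambda$.

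Shifting $K_\Lambda$ by $u$ changes it by at most $C\Lambda|u|$ in $L^1$. Hence $\varsigma(\hat R_1^\circ(\lambda_0+u))\le C\Lambda^{3/2}|u|=CL|u|$. Apply \eqref{eq:prod} to $\hat g_1\hat R_1^\circ$ and integrate against $|K_L|$:
\[
\varsigma(\hat B_1)\le\frac CL\Big(\sqrt L+L^{1-\alpha}+\sqrt{p/n}\,L^{3/2}\Big)\le C\sqrt L\,n^{-c},
\]
where $c>0$ does not depend on $q$. Take $q\ge3/c$. By Markov's inequality and a union bound over $p^2\le n^2$ entries, $\|\hat B_1-\E\hat B_1\|_\infty\le\sqrt{L/n}$ with probability at least $1-C/n$.
\end{proof}

We turn to the blocks of Section~\ref{sec:ex}.

\begin{lemma}[The blocks belong to the model]\label{lem:member}
Fix $d$. There are $a,c>0$ such that the following hold for all $\sigma$ and $U$.
\begin{enumerate}
\item[(i)] If $\epsilon L^{\alpha+1}\le c$, the masked block lies in $\mathcal H(\alpha,\beta,4)$.
\item[(ii)] If $\epsilon L^2\rho^{-2L}\le c$, it lies in $\mathcal G(\rho,4)$ and satisfies Assumption~1 of \citet{sdd} with uniform constants.
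\item[(iii)] If $\beta\ge\alpha$ and $\epsilon L^\beta\le c$, the plain block lies in $\mathcal H(\alpha,\beta,4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the unit circle, $|\chi|\le5$ and $|1-S(x)|/|1-x|\le\min(L,2/|1-x|)$. At least one of the two numbers $|1-ze^{\pm i\lambda_0}|$ is at least $\sin\lambda_0$. Therefore $\sup|\zeta|\le\epsilon L/(2a\kappa\sin\lambda_0)$.

For (i), we have $\|\psi\|_{C^\alpha}+\|\psi\|_{C^\beta}\le Ca$ and $\|\Sigma-I\|\le4a^2$. Given $a$, \eqref{eq:jack} lets us choose $c\le a$ so that $\zeta$ and $\omega_1-1$ have $C^\alpha$ norm at most $a$. Then \eqref{eq:block} and \eqref{eq:diff} give $\|f_l-I\|_{C^\alpha}\le Ca$ and $\|\Delta\|_{C^\beta}\le Ca$, with $C$ independent of small $a$. The final rotation preserves these norms. Since $M>1$, a small $a$ suffices. Part (iii) follows from \eqref{eq:jack} in the same way.

For (ii), use the submultiplicative norm $\|\sum_hg_hz^h\|_\rho=\sum_h\|g_h\|\rho^{-|h|}$. A trigonometric polynomial of degree at most $2L$ satisfies $\|g\|_\rho\le5L\rho^{-2L}\sup\|g\|$. The same argument gives $\|f_l-I\|_\rho\le Ca$, which implies membership in $\mathcal G(\rho,4)$.

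Moreover, $\log\omega_1=\sum_hc_hz^h$ has real symmetric coefficients and small $\rho$-norm. The causal filter $\exp(-c_0/2-\sum_{h\ge1}c_hz^h)$ has squared modulus $1/\omega_1$ and bounded $\rho$-norm. The filters $b_l$ are also causal with bounded $\rho$-norm. So the block is a causal linear filter of the kind described in Appendix~\ref{app:dep}.
\end{proof}

The following lemma places the threshold at $p\approx n$.

\begin{lemma}[Hiding a sign along a path]\label{lem:sign}
Fix $\xi,\eta\in\R^N$. Let $E\in\R^{N\times d}$ and $G\in\R^{N\times m}$ have i.i.d.\ standard normal entries, and let $U$ be uniform among $m\times(d+1)$ matrices with orthonormal columns, all three being independent. Let $Q_\sigma$ be the law of
\[
X=(\sigma\xi\mathbf e_0^T+E\Pi+\eta\mathbf e_d^T)U^T+G .
\]
Then
\[
\mathrm{TV}(Q_+,Q_-)\le C_d\Big\{\sqrt{(\|\xi\|^2+\|\eta\|^2+N)/m}+\|\xi\|(N/m)^{d/2}\Big\}.
\]
\end{lemma}

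\begin{proof}
Two Gaussian laws with covariance $vI$ are within total variation distance $v^{-1/2}/2$ times the distance between their means. We use this twice, conditionally.

\emph{A Gaussian frame.} Let $W=(w_0,\dots,w_d)$ have i.i.d.\ $N(0,1/m)$ entries, and realize $U=W(W^TW)^{-1/2}$. Then $\E\|W-U\|^2\le\E\|W^TW-I\|_F^2\le C_d/m$. Conditioning on $(E,W)$ shows that replacing $U$ by $W$ changes each $Q_\sigma$ by at most the first term of the bound. We make this replacement.

\emph{Revealing information.} Write $G=G_1+\dots+G_{2d+1}$, with independent Gaussian terms whose entries have variance $v=1/(2d+1)$. For a fixed $\sigma$, start from $A_0=\sigma\xi\mathbf e_0^T$, $E_0=E$ and $W_0=W$. For $j=1,\dots,d$, define
\begin{align*}
Y_{2j-1}&=A_{j-1}W_{j-1}^T+G_{2j-1},&\hat W_j&=\E[W_{j-1}\mid Y_1,\dots,Y_{2j-1}],&W_j&=W_{j-1}-\hat W_j,\\
Y_{2j}&=E_{j-1}\Pi\hat W_j^T+G_{2j},&\hat E_j&=\E[E_{j-1}\mid Y_1,\dots,Y_{2j}],&E_j&=E_{j-1}-\hat E_j,
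\end{align*}
and $A_j=\hat E_j\Pi$. Since
\[
(A_{j-1}+E_{j-1}\Pi)W_{j-1}^T=A_{j-1}W_{j-1}^T+E_{j-1}\Pi\hat W_j^T+(A_j+E_j\Pi)W_j^T,
\]
we obtain
\begin{equation}\label{eq:peel}
X=\sum_{k=1}^{2d}Y_k+(A_d+E_d\Pi)W_d^T+\eta w_d^T+G_{2d+1}.
\end{equation}

Because $\Pi$ is bidiagonal, induction shows that $Y_1,\dots,Y_{2j}$ involve only columns $0,\dots,j-1$ of $W$ and columns $1,\dots,j$ of $E$. Accordingly, $\hat W_j$ and $\hat E_j$ vanish outside those columns, and $A_j$ vanishes outside columns $0,\dots,j$. In particular, $w_d$ is still the last column of $W_d$.

\emph{The conditional laws.} At each step, every row $x$ of one of the two residual matrices is observed through $y=Kx+N(0,vI)$. Here $K=A_{j-1}$ or $K=\hat W_j\Pi^T$ is determined by $\sigma$ and the earlier $Y_k$. If $x\sim N(0,\Omega)$, then $y\sim N(0,\Psi)$ with $\Psi=K\Omega K^T+vI$, and
\[
x\mid y\ \sim\ N\big(\Omega K^T\Psi^{-1}y,\ \Omega-\Omega K^T\Psi^{-1}K\Omega\big).
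\]
It follows by induction that, given the revealed matrices, the two residuals are independent and have i.i.d.\ centered Gaussian rows. The row covariance is at most $I$ for $E_j$ and at most $I/m$ for $W_j$.

Replacing $K$ by $-K$ reverses the conditional mean, but it changes neither the law of $y$ nor the conditional covariance. A second induction gives three facts:
\begin{itemize}
\item the law of $\mathbf Y=(Y_1,\dots,Y_{2d})$ does not depend on $\sigma$;
\item the conditional law of $(E_d,W_d)$ given $\mathbf Y$ does not depend on $\sigma$;
\item $A_d$ equals $\sigma$ times a function of $\mathbf Y$.
\end{itemize}
Given $(\mathbf Y,E_d,W_d)$, the two means in \eqref{eq:peel} thus differ by $2A_dW_d^T$. The remaining total variation distance is at most
\[
v^{-1/2}\big(\E\|A_dW_d^T\|_F^2\big)^{1/2}\le v^{-1/2}\big(\E\|A_d\|_F^2\big)^{1/2}.
\]

\emph{Contraction.} The conditional mean of one row has expected squared length $\mathrm{Tr}(\Omega K^T\Psi^{-1}K\Omega)\le\|\Omega\|^2\|K\|_F^2/v$. Sum over the $m$ rows of $W_{j-1}$, and then over the $N$ rows of $E_{j-1}$. Using $\|\Pi\|\le1$, we get
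\[
\E\|\hat W_j\|_F^2\le\frac{\E\|A_{j-1}\|_F^2}{vm},\qquad
\E\|A_j\|_F^2\le\E\|\hat E_j\|_F^2\le\frac Nv\,\E\|\hat W_j\|_F^2 .
\]
Hence $\E\|A_d\|_F^2\le\{N/(v^2m)\}^d\|\xi\|^2$, which gives the second term.
\end{proof}

\begin{lemma}[Testing one block]\label{lem:test}
Let $L\le n$ and $\sup|\zeta|\le1$. Let $P_\sigma$ be the law of both samples from a masked block with uniformly random $U$. For every event $\mathcal A$, which may also involve independent randomization,
\[
P_+(\mathcal A)\log\frac1{P_-(\mathcal A)+\varrho}\le\frac{Cn\epsilon^2}L+\log2,
\qquad\varrho=C_d\big\{(n/m)^{1/2}+n^{1/2}(n/m)^{d/2}\big\}.
\]
For a plain block with $L\le n$, the same holds with $\varrho=0$.
\end{lemma}

\begin{proof}
Enlarge the data to include $\mathbf y=(y_{l,t}:l=1,2,\ -2L<t\le n)$, and let $\pi_\sigma$ be the law of $\mathbf y$. The series $y_l'$ carry no information about $\sigma$. On the unit circle $|S|\le1$ and $S$ has mean square $1/L$, so $\chi$ has mean square at most $9/L$. By \eqref{eq:kl} and Parseval's identity, $\mathrm{KL}(\pi_+\|\pi_-)\le Cn\epsilon^2/L$.

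Given $\mathbf y$, stack the other $m$ channels over both conditions. They have the law $Q_\sigma$ of Lemma~\ref{lem:sign} with $N=2n$. The vector $\xi$ consists of $y_1$ and $y_2$ filtered by $\zeta$. The vector $\eta$ consists of $y_1$ filtered by $\psi$ and $y_2$ filtered by $-\psi$. Both have expected squared length $O(n)$.

Let $\tilde P$ draw $\mathbf y$ from $\pi_-$ and the other channels from $Q_+$. Then $\mathrm{TV}(\tilde P,P_-)\le\varrho$ and $\mathrm{KL}(P_+\|\tilde P)=\mathrm{KL}(\pi_+\|\pi_-)$. Data processing gives
\[
\mathrm{KL}(P_+\|\tilde P)\ge P_+(\mathcal A)\log(1/\tilde P(\mathcal A))-\log2,
\]
and the claim follows. For a plain block, take $\tilde P=P_-$.
\end{proof}

The three theorems now follow.

\begin{proof}[Proof of the upper bounds in Theorems~\ref{th:high}--\ref{th:geo}]
In each case we apply Lemma~\ref{lem:prog} with $\tau=C\sqrt{L/\nu}$ for a large constant $C$. The quantity $\sqrt{sL/\nu}$ will be of the order of the claimed rate, so $sL\le c_1\nu$ holds when $c_0$ is small. Also $\nu$ is large, and hence so is $L$.

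For Theorem~\ref{th:high}, take $L=\nu^{1/(2\gamma+1)}$ and $\hat B=0$. Then $\|\bar F_l-f_l(\lambda_0)\|\le CL^{-\alpha}\le c_1$. Since $2\alpha\ge\alpha+1$, Lemma~\ref{lem:bias} gives $\|B\|_\infty\le CL^{-\gamma}=C\sqrt{L/\nu}$.

For Theorem~\ref{th:low}, take $L=\nu^{1/(2\beta+1)}$. The bound on $\bar F_l-f_l(\lambda_0)$ holds as before. We have $\beta\le(5\alpha+1)/3\le2\alpha$. Lemmas~\ref{lem:bias} and~\ref{lem:corr} therefore give $\|\hat B-B\|_\infty\le C\sqrt{L/\nu}$ with probability at least $1-Cn^{-\delta/2}$.

For Theorem~\ref{th:geo}, take $L=2\log\nu/\log(1/\rho)$ and $\hat B=0$. The matrices $e_l=\bar F_l-f_l(\lambda_0)$ satisfy $\|e_l\|_\infty\le C\rho^L=C\nu^{-2}$. Since $s\le\nu$, we get $\|e_l\|_{[s]}\le C/\nu$. Finally,
\[
B=e_1(\Delta_0\bar F_2+I)+(f_1(\lambda_0)\Delta_0-I)e_2,
\]
so $\|B\|_\infty\le C(1+\|\Delta_0\|_1)\nu^{-2}\le C/\nu$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{th:high}--\ref{th:geo}]
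The hypotheses make $p$ and $\nu$ as large as we need. Set
\[
\theta=\frac\delta{1+\delta},\quad s'=\lfloor s/4\rfloor,\quad q=\lfloor p^{\theta/2}\rfloor,\quad m=\lfloor np^{\theta/2}\rfloor,\quad d=\lceil1+2/\theta\rceil .
\]
With a small constant $c'$, choose the blocks as follows.
\begin{itemize}
\item In Theorem~\ref{th:high} with $\beta\ge\alpha+1$, use masked blocks with $L=\lceil\nu^{1/(2\alpha+3)}\rceil$ and $\epsilon=c'L^{-\alpha-1}$.
\item In Theorem~\ref{th:high} with $\beta<\alpha+1$, and in Theorem~\ref{th:low}, use plain blocks with $L=\lceil\nu^{1/(2\beta+1)}\rceil$ and $\epsilon=c'L^{-\beta}$.
\item In Theorem~\ref{th:geo}, use masked blocks with $L=\lceil\log\nu/(8\log(1/\rho))\rceil$ and $\epsilon=c'\sqrt{L/\nu}$. Here $\rho^{-2L}\le C\nu^{1/4}$.
\end{itemize}
In every case Lemmas~\ref{lem:member} and~\ref{lem:test} apply, $n\epsilon^2/L\le c'^2\log p$, and $\sqrt s\,\epsilon$ has the order of the claimed rate. For masked blocks $n\le p$, so the choice of $d$ gives $\varrho\le Cp^{-\theta/4}$.

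Form $s'$ groups of $q$ independent blocks, each masked block with its own uniform frame $U$. These fit into $p$ channels, because $sn\le p^{1-\theta}$ for masked blocks and $s\le p^{1-\theta}$ for plain ones. Fill the remaining channels with standard white noise. Independently in each group, choose one block uniformly and give it $\sigma=+1$. Give all other blocks $\sigma=-1$. The spectra are block diagonal and $\|\Delta_0\|_0=4s'\le s$, so every realization lies in the required class.

Given an estimator, select in each group the block whose estimated edge between its two rotated channels has the largest modulus. A wrong selection contributes at least $\epsilon^2/2$ to the squared Frobenius error.

Fix a group, and let $\hat\jmath$ be its selected block. Let $P^j$ be the law of all the data when block $j$ of this group has $\sigma=+1$, and $P^0$ the law when none of its blocks does. Since $\sum_jP^0(\hat\jmath=j)=1$, at most $\sqrt q$ indices have $P^0(\hat\jmath=j)>q^{-1/2}$. The laws $P^j$ and $P^0$ differ in a single independent block. For every other index, Lemma~\ref{lem:test} therefore gives
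\[
P^j(\hat\jmath=j)\le\frac{Cc'^2\log p+\log2}{(\theta/4)\log p-C}\le\frac1{16},
\]
provided $c'$ is small and $p$ is large. The selection in this group is thus correct with probability at most $1/16+q^{-1/2}\le1/8$.

By Markov's inequality, at least half of the $s'$ selections are wrong with probability at least $3/4$. On that event the squared error is at least $s'\epsilon^2/4$. This holds on average over the random pair of spectra, and hence for some pair in the class.
\end{proof}

\end{document}
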